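# Is the Largest Slice Tangent to the Boundary? A Dimension Threshold in Slice-Volume Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the largest $m$-dimensional affine slice of a generic smooth, possibly nonconvex, body in $\mathbb R^n$ meets the boundary transversally. The answer is yes exactly when $m\ge3$, for every $n>m$. The same threshold governs the sum-of-squares hierarchy with Stokes constraints for the largest hyperplane slice. For $n\ge4$, a generic body defined by one polynomial inequality has error $e^{-\Theta(k)}$ at order $k$, and the underlying linear program attains its infimum. For $n=2,3$, the error is at least of order $k^{-2}$ on an open set of bodies. For $n=3$, the infimum is not attained on that set.

## 1 Introduction

Let $L\subset\mathbb R^n$ be a compact body with smooth boundary. Call an affine $m$-plane $H$ *maximal* if it attains
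$$P^*=\max_H\ \mathrm{Vol}_m(H\cap L).$$

**Problem 1.** *For which $1\le m<n$ does every body have arbitrarily small perturbations for which no maximal $m$-plane is tangent to the boundary?*

The question comes from the work of Miller, Meroni, Tacchi and Velasco [1]. They bound $P^*$ for hyperplanes by sum-of-squares (SOS) programs, which they accelerate by applying Stokes' theorem inside every slice. Even a smooth body has singular slices, and on those the Stokes constraints degenerate. Tangent planes form a null set, but maximal planes need not avoid them: the slice-volume is nonsmooth there, and a maximum can sit stably at a kink.

Extremal slices have mostly been studied for convex bodies and polytopes [2, 3]. Problem 1 is trivial for smooth strictly convex bodies, whose tangent slices are points. For general bodies, Ramm and Zaslavsky [4] showed that the Radon transform has a singularity of order $(n-1)/2$, possibly with a logarithm, at a nondegenerate tangent hyperplane. Their examples include the planar annulus, whose longest slices touch the hole. Reiser [5], extending work of Aizenbud and Avni, proved that pushforward densities are continuous when the fibers have rational singularities.

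Pushing an $m$-plane to depth $\tau$ into a round cavity loses volume of order $\tau^{m/2}$, while the rest of the slice can gain order $\tau$. This suggests a threshold at $m=3$. The difficulty is that much flatter contacts survive perturbation when $n$ is large. A contact of type $|y|^4$ loses $\tau^{3/4}$ when $m=3$, so the slice-volume need not even be Lipschitz.

We treat all contacts at once. For $m\ge3$, the volume turns out to be differentiable in strictly more directions than are tangent to the stratum of the singular slice, and this makes a tangent maximum overdetermined. The argument uses a real form of Teissier's idealistic Bertini theorem [6]. It is analogous to the comparison of equisingular and adjoint ideals of plane curves [7].

For the ordinary volume of a smooth set, the Stokes linear program (LP) attains its infimum [8], and its hierarchy converges at least at a polynomial rate [9]. Henrion and Lasserre [10] obtain an exponential rate for quasi-homogeneous sublevel sets. These results concern one fixed set, so no singular slices arise. Attainment and rates for slice-volumes are left open in [1]. Our upper bound follows the pattern of Nie [11], in which generic optimality conditions yield local certificates. It truncates analytic certificates, as do Zhao and Gan [12].

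We prove the following results.

- For $m\le2$ and every $n>m$, all maximal planes are tangent on a nonempty open set of bodies (Theorem 3.1).
- For $m\ge3$ and every $n>m$, all maximal planes are transversal on an open dense set of bodies (Theorem 6.1). For hyperplanes, this also holds among polynomials of each fixed even degree (Theorem 4.7).
- In each even degree $d\ge4$, the Stokes slice-volume hierarchy converges exponentially for generic data if and only if $n\ge4$ (Corollary 5.5).
- The Stokes LP attains its infimum when the maximal slices are transversal, and fails to do so on an open set of bodies in $\mathbb R^3$ (Theorems 5.2 and 5.4).

Section 2 fixes notation and states the results we cite. Sections 3 and 4 treat the two sides of the threshold. Section 5 applies them to the Stokes programs. Section 6 passes from polynomials to smooth bodies, and Section 7 concludes. Appendices A and B construct the exponentially accurate certificates.

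## 2 Preliminaries

### 2.1 Notation

The closed centered ball of radius $R$ in $\mathbb R^n$ is $B_R^n$. Slices carry coordinates $y\in\mathbb R^m$. We write $B=B^m_R$, $\mathcal P_i=\mathbb R[y]_{\le i}$, and $|Y|$ for the volume of $Y\subset\mathbb R^m$. A *singular zero* of a function is a zero at which its gradient vanishes. Positive constants $c,C$ may depend on the body and may change between lines.

For a set $K$ described by polynomial constraints $g_i\ge0$ and $h_l=0$, the cone $\Sigma[K]_{\le 2k}$ consists of the sums $\sigma_0+\sum\sigma_ig_i+\sum p_lh_l$ in which the $\sigma_i$ are SOS and all terms have degree at most $2k$. The union of these cones is $\Sigma[K]$. The set $K$ has a *ball constraint* if $T^2-|x|^2\in\Sigma[K]$ for some $T$. In that case $\Sigma[K]$ contains every polynomial that is positive on $K$ [13].

### 2.2 Bodies and Their Slices

A body is $L=\{x\in B_R^n: g(x)\ge0\}$. We use two assumptions.

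- **A1.** The function $g\in C^\infty(B^n_R)$ is positive somewhere, is negative on $\partial B_R^n$, and has no singular zero.
- **A2.** The function $g$ is a polynomial of even degree $d$, is negative outside $B_R^n$, and has a negative definite top-degree form.

Let $\mathcal G_\infty$ be the set of functions satisfying A1, with the $C^\infty$ topology. Those satisfying A1 and A2 form an open semialgebraic set $\mathcal G_d\subset\mathbb R[x]_{\le d}$. A property is *generic* in $\mathcal G_d$ if it holds outside a closed null set.

Put $V_g(H)=\mathrm{Vol}_m(H\cap L)$. A plane $H$ is *tangent* if $g|_H$ has a singular zero, and *transversal* otherwise. The function $V_g$ is smooth near transversal planes.

**Definition 2.1.** The function $g$ is *$m$-regular* if every maximal $m$-plane is transversal and is a nondegenerate critical point of $V_g$.

**Lemma 2.2.** *Maximal planes exist. Suppose that $g$ has a maximal plane $H^*$ on which its zero set is null. If $g_i\to g$ uniformly and $H_i$ is maximal for $g_i$, then every accumulation point of $(H_i)$ is maximal for $g$.*

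*Proof.* The planes meeting $B_R^n$ form a compact set, and $V_g(H)$ is upper semicontinuous in $(g,H)$ by Fatou's lemma. This gives existence. Dominated convergence gives $V_{g_i}(H^*)\to V_g(H^*)$. If $H_i\to H$, then $V_g(H)\ge\limsup V_{g_i}(H_i)\ge V_g(H^*)$. ∎

### 2.3 Tame Geometry and Polynomial Inequalities

We use semialgebraic choice, and the decomposition of semialgebraic sets into finitely many Nash (semialgebraic analytic) manifolds. We also use three further facts.

- **T1.** The volume of a member of a bounded semialgebraic family, as a function of the parameters, is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [14, 15].
- **T2.** If a definable map has image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$. Projections and closures do not increase dimension. A definable subset of $\mathbb R^\nu$ is null exactly when its dimension is below $\nu$ [16].
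- **T3.** Let $y(s,\epsilon)$ be bounded and semialgebraic, for $s$ in an interval and $0<\epsilon<1$. There are a subinterval and an integer $p\ge1$ such that $y(s,\tau^p)$, for $s$ in the subinterval and small $\tau>0$, extends analytically in $(s,\tau)$ across $\tau=0$ [17].

Let $Q\subset\mathbb R^\nu$ be a cube and let $Q'$ be a closed cube in its interior. For polynomials $p$ of degree at most $k$, with $k\ge1$, the inequalities of Nikolskii, Markov and Bernstein read
$$\sup_{Q'}|p|\le Ck^\nu\!\int_Q|p|,\qquad \sup_Q|\nabla p|\le Ck^2\sup_Q|p|,\qquad |p(z)|\le e^{kh(z)}\sup_Q|p|.\tag{1}$$
Here $h$ is a fixed continuous function on $\mathbb C^\nu$ that vanishes on $Q$. Each inequality follows from its univariate version, one coordinate at a time.

## 3 Stable Tangency in Slice Dimensions 1 and 2

Rescale so that $R=5$, and consider the eccentric shell defined by
$$g_0(x)=(16-|x|^2)(|x+e_n|^2-4).$$

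**Theorem 3.1.** *Let $m\in\{1,2\}$ and $n>m$. There is a $C^2$-open neighborhood $\mathcal U\subset\mathcal G_\infty$ of $g_0$ in which every maximal $m$-plane is tangent. It meets $\mathcal G_d$ for every even $d\ge4$.*

*Moreover, translating a maximal plane by a small distance $\tau>0$ in a suitable normal direction gives a transversal slice $D_\tau\setminus E_\tau$, where*

1. *$D_\tau\supset B_3^m$ is a smooth compact domain with $|D_\tau|\ge P^*+\tau/2$;*
2. *$E_\tau\subset B_1^m$ is open and convex, has diameter $O(\sqrt\tau)$, and shrinks to the point of tangency.*

*Proof.* First take $g=g_0$. A plane at distance $t$ from the origin has distance at most $t+1$ from $-e_n$. Its slice-volume is therefore at most
$$|B_1^m|\Big((16-t^2)_+^{m/2}-(4-(t+1)^2)_+^{m/2}\Big).$$
For $m\le2$, this bound increases strictly on $[0,1]$ and decreases strictly on $[1,4]$. Its maximum is reached exactly by the planes at distance $1$ from the origin and $2$ from $-e_n$. These are the planes through $e_n$ orthogonal to $e_n$.

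Now let $g$ be close to $g_0$. By Lemma 2.2, any maximal plane is close to one of those just found. An orthogonal change of coordinates puts it in the form $\{(y,0,t^*)\}$ with $t^*$ near $1$, while keeping $g$ close to $g_0$. The function $F(t,y)=g(y,0,t)$ is then $C^2$-close to
$$(16-t^2-|y|^2)(|y|^2+(t+1)^2-4).$$
Fix a small $\eta>0$. After shrinking $\mathcal U$, we have
$$59\le\partial_tF\le61,\qquad 29I\preceq\nabla^2_yF\preceq31I\qquad\text{for }|t-1|,|y|\le\eta .$$

For $t$ in a smaller fixed interval around $1$, the slice is $D(t)\setminus E(t)$. Here $D(t)$ is a perturbed ball of radius $\sqrt{16-t^2}$, and $E(t)=\{|y|<\eta:F(t,y)<0\}$. The derivative $-\frac{d}{dt}|D(t)|$ is close to $2/\sqrt{15}$ if $m=1$, and to $2\pi$ if $m=2$. We may thus assume that it lies in $[1/2,7]$.

The minimum of $F(t,\cdot)$ over $B^m_\eta$ is attained near $0$, and it increases in $t$ at a rate between $59$ and $61$. It vanishes at a unique $t_0$ near $1$. For $t\ge t_0$ the set $E(t)$ is empty, so the slice-volume strictly decreases.

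For $t=t_0-\tau$, the Hessian bounds place $E(t)$ between concentric balls of radii $\sqrt{3\tau}$ and $\sqrt{5\tau}$. Hence $|E(t)|$ is at least $2\sqrt{3\tau}$ if $m=1$, and at least $3\pi\tau$ if $m=2$. Both exceed $7\tau$, which bounds the gain in $|D(t)|$. Therefore $t^*=t_0$, the plane is tangent, and both additional claims hold.

Finally, $g_0-\epsilon|x|^d\in\mathcal U\cap\mathcal G_d$ for small $\epsilon>0$. ∎

## 4 Generic Transversality in Slice Dimension 3 and Above

### 4.1 Slicing Charts

Put $r=n-m$ and $N=r(m+1)$. Split the coordinates as $x=(y,z)\in\mathbb R^m\times\mathbb R^r$. Each $\ell$ in the $N$-dimensional space $\mathcal P_1^r$ defines a plane $H_\ell=\{z=\ell(y)\}$. Finitely many such charts cover all $m$-planes, so it suffices to work in one. To a pair $(g,\ell)$ attach
$$f=\Phi_g(\ell)=g(y,\ell(y))\in\mathcal P_d,\qquad q=\nabla_zg(y,\ell(y))\in\mathcal P_{d-1}^r .$$
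The derivative of $\Phi_g$ at $\ell$ is $\beta\mapsto\beta\cdot q$. For fixed $\ell$, the linear map $g\mapsto(f,q)$ is onto, as the polynomial $f(y)+(z-\ell(y))\cdot q(y)$ shows.

For $g\in\mathcal G_d$, the polynomial $f$ is negative on $\partial B$, and
$$V_g(H_\ell)=J(\ell)\,W(f),\qquad W(f)=|\{y\in B:f(y)\ge0\}|,$$
where $J(\ell)=\det(I+D\ell^TD\ell)^{1/2}$.

### 4.2 The Gradient Ideal

Write $\langle f\rangle=|f|+|\nabla f|$, and let $K_f$ be the set of singular zeros of $f$ in $B$. Define the ideal
$$I_f=\{h\in\mathbb R[y]:\ |h|\le C\langle f\rangle\text{ on }B\text{ for some }C\}.$$

**Lemma 4.1.** *The space $\mathcal P_d$ is a finite disjoint union of Nash manifolds $S$, called strata, such that $T_fS\subset I_f$ for all $f\in S$.*

*Proof.* Let $S$ be any Nash submanifold of $\mathcal P_d$. The subset on which $T_fS\not\subset I_f$ is semialgebraic. It suffices to show that this subset has empty interior in $S$. One can then remove its closure, decompose the removed part, and induct on dimension.

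Suppose it has interior. In a Nash chart, some coordinate vector field then lies outside $I_f$ on an open set. This gives a Nash arc $s\mapsto f_s$ with $\dot f_s\notin I_{f_s}$ for all $s$. Choose points $y(s,\epsilon)\in B$ semialgebraically so that
$$\langle f_s\rangle(y)<\epsilon\,|\dot f_s(y)|.\tag{2}$$

By T3, on a subinterval, both $y(s,\tau^p)$ and $\varphi(s,\tau)=f_s(y(s,\tau^p))$ are analytic across $\tau=0$. Either $\varphi\equiv0$, or $\varphi=\tau^a\varphi_1$ with $\varphi_1(s_0,0)\neq0$ for some $s_0$. In both cases there is an $s_0$ at which $|\partial_s\varphi|\le C|\varphi|$ and $|\partial_sy|\le C$ as $\tau\to0$. At this $s_0$, the chain rule gives
$$|\dot f_s(y)|=|\partial_s\varphi-\nabla f_s(y)\cdot\partial_sy|\le C\langle f_s\rangle(y).$$
This contradicts (2) for small $\epsilon=\tau^p$. ∎

**Lemma 4.2.** *For almost every $g\in\mathbb R[x]_{\le d}$, every $\ell$ satisfies*
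$$\mathcal P_d=(I_f\cap\mathcal P_d)+\{\beta\cdot q:\beta\in\mathcal P_1^r\}.\tag{3}$$

*Proof.* The map $(g,\ell)\mapsto\Phi_g(\ell)$ is a submersion. By parametric transversality, $\Phi_g$ is transversal to all strata for almost every $g$. Now apply Lemma 4.1. ∎

When $K_f$ is nonempty, define a linear space containing $I_f\cap\mathcal P_d$ by
$$A_f=\{a\in\mathcal P_d:\ \mathrm{dist}(y,K_f)\,|a(y)|\le C\langle f\rangle(y)\text{ on }B\text{ for some }C\}.$$

**Lemma 4.3.** *Assume that $r=1$ and $d\ge2$, or that $d\ge N$. If (3) holds and $K_f\ne\varnothing$, then $K_f$ is finite. Moreover, the stratum $S$ containing $f$ satisfies*
$$\operatorname{codim}A_f\le\operatorname{codim}S-1,$$
*where codimensions are taken in $\mathcal P_d$.*

*Proof.* Let $c_i$ be the dimension of the image of $\mathcal P_i$ in $\mathbb R[y]/I_f$. The ideal is proper, so $c_0=1$.

If $r=1$, then (3) says that multiplication by $q$ maps the image of $\mathcal P_1$ onto that of $\mathcal P_d$, so $c_d\le c_1$. If $d\ge N$, then (3) gives $c_d\le N\le d$. In either case $c_i=c_{i+1}$ for some $i<d$. The image of $\mathcal P_i$ then contains $1$ and is closed under multiplication by the variables. Hence
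$$\mathbb R[y]=\mathcal P_d+I_f .$$

Evaluations at distinct points of $K_f$ are independent functionals on the finite-dimensional algebra $\mathbb R[y]/I_f$. Thus $K_f$ is finite.

Fix $p\in K_f$. In a finite-dimensional commutative algebra, each maximal ideal annihilates a nonzero element. There is therefore an $h\in\mathcal P_d\setminus I_f$ with $(y_i-p_i)h\in I_f$ for all $i$. This $h$ lies in $A_f$, so $T_fS\subset I_f\cap\mathcal P_d\subsetneq A_f$. ∎

### 4.3 Differentiating the Volume of a Singular Slice

**Lemma 4.4.** *Let $0\ne f\in\mathcal P_d$, and let $Q$ be an axis-parallel cube of side $s\le 2R$. For all $\epsilon>0$,*
$$|\{y\in Q:|f|\le\epsilon\langle f\rangle\}|\le C\epsilon s^{m-1}.$$

*Proof.* The claim is trivial for $\epsilon\ge1/2$. Otherwise, each point of the set satisfies $|f|\le2m\epsilon|\partial_if|$ for some $i$. On almost every line in direction $i$, the restriction of $f$ is nonzero, and $\partial_if/f=\sum_\zeta(y_i-\zeta)^{-1}$ is a sum over at most $d$ complex roots. The inequality forces $y_i$ to lie within $2md\epsilon$ of a root. This leaves length at most $4md^2\epsilon$ on the line. Fubini's theorem finishes the proof. ∎

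The next proposition is the only place where $m\ge3$ is needed.

**Proposition 4.5.** *Let $m\ge3$. Let $f\in\mathcal P_d$ be negative on $\partial B$, with $K_f$ finite and nonempty. Then the restriction of $W$ to $f+A_f$ is differentiable at $f$. Its derivative $\lambda$ satisfies*
$$\lambda(f)=0,\qquad\lambda(\xi\cdot\nabla f)=-(\nabla\cdot\xi)\,W(f)\quad\text{for all }\xi\in\mathcal P_1^m.\tag{4}$$

*Proof.* Fix a norm on $A_f$ and let $a\in A_f$. At a point of $B\setminus K_f$ in the symmetric difference of $\{f\ge0\}$ and $\{f+a\ge0\}$, we have
$$|f|\le|a|\le C\|a\|\,\langle f\rangle/\mathrm{dist}(y,K_f).$$
By Lemma 4.4, the part of this difference at distance between $s/2$ and $s$ from $K_f$ has volume at most $C\|a\|s^{m-2}$. Since $m\ge3$, these bounds are summable over dyadic scales. The whole part within distance $s$ of $K_f$ thus has volume at most $C\|a\|s^{m-2}$.

Choose a smooth function $0\le\chi_s\le1$ that vanishes near $K_f$, equals $1$ at distance at least $s$ from $K_f$, and satisfies $|\nabla\chi_s|\le C/s$. By the implicit function theorem, $a\mapsto\int_{B\cap\{f+a\ge0\}}\chi_s$ is smooth near $a=0$. Its derivative there is the surface integral
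$$\lambda_s(a)=\int_{B\cap\{f=0\}}\chi_s\,\frac{a}{|\nabla f|}\,d\sigma .$$
Consequently,
$$\limsup_{a\to0,\ a\in A_f}\frac{|W(f+a)-W(f)-\lambda_s(a)|}{\|a\|}\le Cs^{m-2}.$$
It follows that the restrictions $\lambda_s|_{A_f}$ are Cauchy as $s\to0$, and that their limit $\lambda$ is the required derivative.

The polynomials in (4) belong to $I_f\cap\mathcal P_d$. Clearly $\lambda_s(f)=0$. The divergence theorem gives
$$\lambda_s(\xi\cdot\nabla f)=-\int_{B\cap\{f\ge0\}}\nabla\cdot(\chi_s\xi)=-(\nabla\cdot\xi)W(f)+O(s^{m-1}).\qquad∎$$

When $K_f$ is empty, the same computation without a cutoff shows that $W$ is smooth near $f$, and that $dW(f)$ satisfies (4).

**Lemma 4.6.** *Suppose that $W(f)>0$ and that $\mu\in\mathcal P_d^*$ satisfies (4). Then the map $\mathcal P_{d-1}^r\to(\mathcal P_1^r)^*$ that sends $q$ to $\beta\mapsto\mu(\beta\cdot q)$ is onto.*

*Proof.* It suffices to treat $r=1$. Suppose that $\beta\in\mathcal P_1$ satisfies $\mu(\beta q)=0$ for all $q\in\mathcal P_{d-1}$. Taking $q=\partial_if$ gives $\partial_i\beta=0$, so $\beta$ is constant. The polynomial $q=d\cdot f-y\cdot\nabla f$ has degree at most $d-1$, and $\mu(q)=mW(f)\ne0$. Hence $\beta=0$. ∎

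### 4.4 Dimension Count

**Theorem 4.7.** *Let $3\le m<n$, and let $d\ge2$ be even. Assume that $m=n-1$ or $d\ge(m+1)(n-m)$. Then a generic $g\in\mathcal G_d$ is $m$-regular.*

*Proof.* **Tangent maxima.** Let $\mathcal T$ be the set of pairs $(g,\ell)$ such that $g\in\mathcal G_d$, condition (3) holds, and $H_\ell$ is maximal and tangent. This set is definable by T1.

Take $(g,\ell)\in\mathcal T$. Then $W(f)>0$, and Lemma 4.3 and Proposition 4.5 apply. By (3), the map $\Phi_g$ is transversal at $\ell$ to the affine space $f+A_f$. The preimage of that space is thus a manifold near $\ell$, with tangent space $\{\beta:\beta\cdot q\in A_f\}$. The restriction of the slice-volume to this manifold is differentiable at $\ell$ and has a maximum there. Hence
$$J(\ell)\,\lambda(\beta\cdot q)+W(f)\,dJ_\ell(\beta)=0\qquad\text{whenever }\beta\cdot q\in A_f .$$
Together with (3), this shows that the formula
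$$\mu(a+\beta\cdot q)=\lambda(a)-W(f)\,dJ_\ell(\beta)/J(\ell),\qquad a\in A_f,$$
gives a well-defined extension of $\lambda$ to $\mathcal P_d$. The extension satisfies
$$J(\ell)\,\mu(\beta\cdot q)+W(f)\,dJ_\ell(\beta)=0\qquad\text{for all }\beta\in\mathcal P_1^r.\tag{5}$$

Now fix $(\ell,f)$, with $f$ in a stratum $S$, and put $D=\dim\mathbb R[x]_{\le d}$. The polynomials $g$ with $\Phi_g(\ell)=f$ form an affine space of dimension $D-\dim\mathcal P_d$, on which $g\mapsto q$ is onto.

The functional $\lambda$ depends only on $f$. By Lemma 4.3, its extensions $\mu$ form an affine space of dimension at most $\operatorname{codim}S-1$. For each $\mu$, Lemma 4.6 shows that (5) imposes $N$ independent affine conditions on $g$. The fiber of $\mathcal T$ over $(\ell,f)$ therefore has dimension at most
$$D-\dim\mathcal P_d-N+\operatorname{codim}S-1=D-N-\dim S-1 .$$

The pairs $(\ell,f)$ with $f\in S$ form a set of dimension $N+\dim S$. By T2, $\dim\mathcal T\le D-1$, so the projection of $\mathcal T$ to $\mathcal G_d$ is null. With Lemma 4.2, almost every $g$ has only transversal maximal planes.

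**Degenerate maxima.** Consider the open set of pairs $(g,\ell)$ with $H_\ell$ transversal and $W(f)>0$. There the derivative of $V_g(H_\ell)$ with respect to $\ell$ is the left side of (5), with $\mu=dW(f)$. Varying $q$ while fixing $(\ell,f)$, and using Lemma 4.6, shows that this derivative is a submersion as a function of $(g,\ell)$. By parametric transversality, for almost every $g$, all critical points in this open set are nondegenerate.

The set of $g$ that are not $m$-regular is thus null. It is definable, so its closure is null as well. ∎

**Remark 1.** Genericity cannot be dropped. Remove from a ball a small open ball whose boundary passes through the center. For every $m<n$, all maximal planes of the resulting body are tangent at the center.

## 5 Stokes Constraints

### 5.1 Stokes Programs

In this section $m=n-1$ and $g\in\mathcal G_d$. Following [1], a slice is encoded by $\omega=(\theta,t,Z)\in\mathbb R^{n^2+1}$. Put $F(\omega,y)=g(\theta t+Zy)$, and define
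$$\Omega_Z=\{\omega:[\theta,Z]^T[\theta,Z]=I,\ t^2\le R^2\},\qquad\Psi=\Omega_Z\times B,$$
$$\Psi_L=\Psi\cap\{F\ge0\},\qquad\Psi_\partial=\Psi\cap\{F=0\}.$$
All four sets have ball constraints. Write $Y_\omega=\{y\in B:F(\omega,y)\ge0\}$ and $\Lambda w(\omega)=\int_Bw(\omega,y)\,dy$.

The Stokes LP of [1] minimizes $\gamma$ subject to
$$\begin{aligned}\gamma-\Lambda w&\ge0\ \text{ on }\Omega_Z,&\qquad w&\ge0\ \text{ on }\Psi,\\ w-1-\nabla_y\cdot u&\ge0\ \text{ on }\Psi_L,&\qquad -u\cdot\nabla_yF&\ge0\ \text{ on }\Psi_\partial.\end{aligned}\tag{6}$$
Here $w$ is continuous on $\Psi$, and the $\mathbb R^m$-valued field $u$ and its first $y$-derivatives are continuous on $\Psi_L$.

The order-$k$ SOS program takes polynomials with $\deg w\le2k$ and $\deg u\le2k-2d$. It replaces each inequality on a set $K$ by membership in $\Sigma[K]_{\le2k}$. Its value is denoted by $p^*_{s,k}$.

**Remark 2.** The formulation in [1] has two further features, which do not affect our results. First, it averages the Stokes terms over $(\omega,y)\mapsto-(\omega,y)$. This replaces $u$ by its odd part, and every feasible pair can be symmetrized so that $w$ is even and $u$ is odd. Second, it adds a redundant ball inequality for $L$. This enlarges the cones and adds an empty face, on which every polynomial of degree $j$ has a certificate of degree $O(j)$.

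On a transversal slice, the divergence theorem gives, for every feasible point of (6),
$$\gamma\ge\int_Bw\ge|Y_\omega|+\int_{B\setminus Y_\omega}w.\tag{7}$$

### 5.2 Transversal Maximal Slices

The following local certificate is built from the modified Schwarz potential [18] of the boundary of the slice.

**Lemma 5.1.** *Let $\omega_0\in\Omega_Z$ give a nonempty transversal slice. There are smooth $w\ge0$ and $u$, defined for all $y$ and for $\omega$ near $\omega_0$ in $\mathbb R^{n^2+1}$, such that $w=1+\nabla_y\cdot u$ near $Y_\omega$ and $u=0$ on $\partial Y_\omega$. The function $\Lambda w(\omega)$ is analytic and equals $|Y_\omega|$.*

*Proof.* Put $f=F(\omega_0,\cdot)$ and $X=\{f=0\}$. Near $\{\omega_0\}\times X$, the hypersurface $\{F=0\}$ is noncharacteristic for $\Delta_y$. The Cauchy–Kovalevskaya theorem gives an analytic $\phi$ with $\Delta_y\phi=-1$ and zero Cauchy data on $\{F=0\}$. The local solutions agree by uniqueness, so $\phi$ is defined near all of $\{\omega_0\}\times X$.

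Write $\phi=F^2\psi$. Then $v=\nabla_y\phi$ has the form $v=Fa$, where $a$ is analytic and $a=-\nabla_yF/|\nabla_yF|^2$ on $\{F=0\}$.

Choose $\eta>0$ so small that $\{f\ge-3\eta\}$ lies in the interior of $B$, and that $\phi$ is analytic and $-\nabla f\cdot a>0$ near $\{\omega_0\}\times\{|f|\le3\eta\}$. Then $b=-\nabla f\cdot v$ is positive near $\{\omega_0\}\times\{\eta\le f\le2\eta\}$.

Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\eta,\eta]$, supported in $[-2\eta,2\eta]$, and nonincreasing on $[0,\infty)$. Set
$$u=\kappa(f)\,v,\qquad w=\mathbf 1_{\{f\ge0\}}\big(1-\kappa(f)+|\kappa'(f)|\,b\big).\tag{8}$$
Then $w$ is smooth, nonnegative, and supported in $\{f\ge\eta\}$. It equals $1+\nabla_y\cdot u$ on $\{f\ge-\eta\}$.

For $\omega$ near $\omega_0$, the set $Y_\omega$ lies between $\{f\ge\eta/2\}$ and $\{f\ge-\eta/2\}$, and $u=Fa$ vanishes on its boundary. The divergence theorem gives $\Lambda w=|Y_\omega|$. Analyticity follows from (8), in which $w$ depends on $\omega$ only through $b$. ∎

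**Theorem 5.2.** *Every $\gamma>P^*$ is feasible in (6). If all maximal hyperplanes are transversal, then the value of (6) is $P^*$, and it is attained by smooth $w$ and $u$.*

*Proof.* Fix $\gamma\ge P^*$ and $\omega_0\in\Omega_Z$. Suppose first that $|Y_{\omega_0}|<\gamma$. Weierstrass approximation gives a polynomial $s(y)$ with
$$s>1\text{ on }Y_{\omega_0},\qquad\int_Bs^2<\gamma.\tag{9}$$
The pair $(w,u)=(s^2,0)$ then satisfies (6) for $\omega$ near $\omega_0$. In the remaining case $\gamma=P^*$ and $\omega_0$ is maximal, and we use Lemma 5.1.

Multiplication by a function of $\omega$ commutes with $\Lambda$ and $\nabla_y$. A smooth partition of unity on $\Omega_Z$ therefore glues the local pairs into a feasible one. The lower bound on the value is (7). ∎

**Theorem 5.3.** *If $g$ is $(n-1)$-regular, then for all large $k$,*
$$e^{-Ck}\le p^*_{s,k}-P^*\le e^{-ck}.$$

*Proof.* Fix a maximal $\omega$ and a cube $Q\subset B\setminus Y_\omega$. For a feasible point of order $k$, (1) and (7) give
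$$P^*\le\int_Bw\le e^{Ck}\int_Qw\le e^{Ck}(\gamma-P^*).$$
The upper bound is proved in Appendix B. ∎

### 5.3 Tangent Maximal Slices

**Theorem 5.4.** *Let $n\in\{2,3\}$ and $g\in\mathcal U\cap\mathcal G_d$, with $\mathcal U$ as in Theorem 3.1. Then*
$$p^*_{s,k}\ge P^*+ck^{-2}.$$
*If $n=3$, then the LP (6) has value $P^*$ and does not attain it.*

*Proof.* Restrict a feasible $(\gamma,w,u)$ to the slices $D_\tau\setminus E_\tau$ of Theorem 3.1, keeping $(\theta,Z)$ fixed. By the last constraint in (6), the outward flux of $u$ through $\partial D_\tau$ is nonnegative.

**Rate.** At order $k$, the polynomial $p=w-1-\nabla_y\cdot u$ has degree at most $2k$ and is nonnegative on $D_\tau\setminus E_\tau$. We have $E_\tau\subset[-1,1]^m$ and $[-2,2]^m\subset D_\tau$. Nikolskii's inequality therefore gives
$$\int_{E_\tau}|p|\le Ck^m\tau^{m/2}\int_{D_\tau}|p|.$$
Take $\tau=c'k^{-2}$, with $c'$ so small that the factor on the right is at most $1/2$. Then $\int_{D_\tau}p\ge0$, and
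$$\gamma\ge\int_{D_\tau}w=|D_\tau|+\int_{D_\tau}\nabla_y\cdot u+\int_{D_\tau}p\ \ge\ P^*+\tau/2 .$$

**Attainment.** Let $n=3$, and let $(\gamma,w,u)$ be any feasible point of (6). Let $M$ be the $y$-Jacobian of $u$ at the point of tangency.

The convex curve $\partial E_\tau$ has length $O(\sqrt\tau)$, so $u-My$ varies by $o(\sqrt\tau)$ along it. The flux of $u$ out of $E_\tau$ is thus $|E_\tau|\operatorname{tr}M+o(\tau)$. At the point of tangency we have $w\ge1+\operatorname{tr}M$. Continuity of $w$ now yields
$$\begin{aligned}\gamma&\ge\int_{D_\tau\setminus E_\tau}(1+\nabla_y\cdot u)+\int_{E_\tau}w\\&\ge|D_\tau|-|E_\tau|-|E_\tau|\operatorname{tr}M+(1+\operatorname{tr}M)|E_\tau|-o(\tau)\\&\ge P^*+\tau/2-o(\tau).\end{aligned}$$
Hence $\gamma>P^*$. Every such $\gamma$ is feasible by Theorem 5.2. ∎

**Remark 3.** The rate bound uses only pointwise inequalities and the degree in $y$. It therefore also applies to the reduced frames that [1] introduces in dimensions 2 and 3, and stronger positivity certificates cannot remove it.

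Theorems 3.1, 4.7 and 5.2–5.4 combine as follows.

**Corollary 5.5.** *Let $n\ge2$, and let $d\ge4$ be even. The Stokes slice-volume hierarchy converges exponentially for generic $g\in\mathcal G_d$ if and only if $n\ge4$. In those dimensions the generic error is $e^{-\Theta(k)}$, and the Stokes LP generically attains its infimum.*

## 6 Extension to Smooth Bodies

The degree condition in Theorem 4.7 disappears for smooth bodies. This gives the full answer to Problem 1.

**Theorem 6.1.** *Let $1\le m<n$. The functions $g$ whose maximal $m$-planes are all transversal form an open subset of $\mathcal G_\infty$. This subset is dense if and only if $m\ge3$.*

*Proof.* Let $g$ belong to the subset, and suppose that $g_i\to g$ have tangent maximal planes $H_i$. An accumulation point of $(H_i)$ is tangent for $g$ by compactness, and it is maximal by Lemma 2.2. This contradiction proves openness. For $m\le2$, Theorem 3.1 rules out density.

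Let $m\ge3$ and $g\in\mathcal G_\infty$. Approximate $g$ in $C^\infty(B_R^n)$ by a polynomial $p$ satisfying A1. Choose $R<R'<R''$ so that $p<0$ on $R\le|x|\le R''$. For large even $d$, the polynomial $p-(|x|/R')^d$ lies in $\mathcal G_d$, and it tends to $p$ in $C^\infty(B^n_R)$. Once $d\ge(m+1)(n-m)$, Theorem 4.7 provides $m$-regular polynomials arbitrarily close to it. ∎

## 7 Conclusion

Largest slices of dimension one or two can rest stably against the boundary of a body. Largest slices of higher dimension cannot, whatever the ambient dimension. For hyperplanes, this threshold decides whether Stokes constraints give exponential convergence on generic data. The two dimensions in which they do not are the ones where the SOS programs are cheapest to solve.

We have not proved an upper bound matching the rate $k^{-2}$ in Theorem 5.4, and the constants in Theorem 5.3 are not uniform in $g$. It also remains to remove the degree condition of Theorem 4.7 in higher codimension, and to treat bodies with corners.

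## Appendix A: Exponentially Accurate Polynomial Approximation

A sequence $(p_j)$ of real polynomials is *admissible* if its degrees are $O(j)$ and its coefficients are bounded by $e^{O(j)}$. A sequence of functions is *negligible near* a compact set $K$ if it is $O(e^{-cj})$ uniformly on a fixed real neighborhood of $K$. By Markov's inequality, the derivatives of an admissible negligible sequence are negligible.

Part (a) of the next lemma is the classical quantitative Oka–Weil theorem. The last step of part (b) is the standard coefficient bound, as in [12, Lemma 3.1].

**Lemma A.1.** *Let $K\subset\mathbb R^\nu$ be compact and nonempty.*

*(a) A function that is real analytic near $K$ differs from some admissible sequence by an error negligible near $K$.*

*(b) Suppose that $K$ has a ball constraint, and that $(p_j)$ is admissible and negligible near $K$. Then $Ce^{-cj}+p_j\in\Sigma[K]_{\le O(j)}$.*

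*Proof.* Let $U\subset\mathbb C^\nu$ be an open neighborhood of $K$, and choose $T$ with $K\subset(-T,T)^\nu$. For every $z\in\mathbb C^\nu\setminus K$, some real polynomial has modulus below $1$ on $K$ and above $3$ at $z$. For real $z$, use Weierstrass approximation. Otherwise, use a scaled Chebyshev polynomial in a nonreal coordinate of $z$.

By compactness, there are real polynomials $\varphi_1,\dots,\varphi_M$, with $\varphi_i=x_i/T$ for $i\le\nu$, such that
$$|\varphi_i|<1\text{ on }K,\qquad\Pi=\{z:|\varphi_i(z)|<3\text{ for all }i\}\subset U.$$
The map $\varphi$ embeds $\Pi$ as a closed submanifold of the polydisc $\Delta\subset\mathbb C^M$ of radius $3$. Its image is cut out by the polynomials $E_i=\zeta_i-\varphi_i(T\zeta_1,\dots,T\zeta_\nu)$ for $i>\nu$, which have independent differentials.

Cartan's Theorem B [19, Chapter VII] now gives two facts:

- Every holomorphic function on $\Pi$ equals $P\circ\varphi$ for some $P$ holomorphic on $\Delta$.
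- Every $G$ holomorphic on $\Delta$ with $G\circ\varphi=0$ equals $\sum E_iH_i$ for some $H_i$ holomorphic on $\Delta$.

For (a), choose $U$ so that the function extends holomorphically to it. Truncate the Taylor series of $P$ at degree $j$, compose with $\varphi$, and take real parts. The error is $O(2^{-j})$ on the real open set where all $|\varphi_i|<1$.

For (b), Bernstein's inequality lets us choose $U$ so thin that $\epsilon_j=\sup_U|p_j|$ is exponentially small. The norms $\|G\|_s=\sum|G_\alpha|s^{|\alpha|}$, for $s<3$, define the Fréchet topology on holomorphic functions on $\Delta$. Apply the open mapping theorem to the second fact, and then to the first. This gives an $s\in[2,3)$ for which the representations can be chosen with
$$\|H_i\|_2\le C\|G\|_s,\qquad\|P\|_s\le C\sup_\Pi|P\circ\varphi| .$$

Choose such a $P$ for $p_j$, and put $\tilde p(\zeta)=p_j(T\zeta_1,\dots,T\zeta_\nu)$. Bernstein's inequality and Cauchy's estimates give $\|\tilde p\|_s\le\epsilon_je^{O(j)}$. Hence $\tilde p-P=\sum E_iH_i$ with $\|H_i\|_2\le\epsilon_je^{O(j)}$.

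Let $H_i'$ be the Taylor truncation of $H_i$ at a sufficiently large constant multiple of $j$, so that $\|H_i-H_i'\|_1\le\epsilon_j$. The polynomial
$$\tilde p-\sum E_iH_i'=P+\sum E_i(H_i-H_i')$$
has degree $O(j)$ and $\|\cdot\|_1$-norm at most $C\epsilon_j$. Composing with $\varphi$ and taking real parts gives the polynomial identity
$$p_j=\sum_{|\alpha|\le O(j)}c_\alpha\varphi^\alpha,\qquad\sum|c_\alpha|\le C\epsilon_j .$$

By [13], each $1-\varphi_i^2$ lies in $\Sigma[K]$. The identities
$$1-a^2b^2=(1-a^2)+a^2(1-b^2),\qquad 2(1\pm a)=(1\pm a)^2+(1-a^2)$$
then give $1\pm\varphi^\alpha\in\Sigma[K]_{\le O(j)}$. Summing with the weights $|c_\alpha|$ proves (b). ∎

We also use the Landau kernels
$$\rho_j(x)=c_j(1-|x|^2/T^2)^{2j},\qquad\int_{B_T^\nu}\rho_j=1,$$
where $T$ exceeds all distances that occur. They are radial squares with $c_j=O(j^{\nu/2})$. On $B^\nu_T$, they and their gradients grow at most polynomially in $j$. For each fixed $\delta>0$, they are $O(e^{-cj})$ on $\delta\le|x|\le T$.

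An integral of SOS polynomials of bounded degree is SOS, because that cone is closed. In particular, the convolution of $\rho_j$ with a bounded nonnegative function of compact support is SOS.

## Appendix B: Proof of the Upper Bound in Theorem 5.3

### B.1 Local Certificates

**Lemma B.1.** *Let $g$ be $(n-1)$-regular and let $\omega_0\in\Omega_Z$. There are admissible sequences $w_j,\sigma_j,u_j,\pi_j$ with the following properties.*

1. *The polynomials $w_j$ and $\sigma_j$ are SOS, the field $u_j$ is divisible by $F$, and $\pi_j\in\Sigma[\Omega_Z]_{\le O(j)}$.*
2. *The residual $w_j-1-\nabla_y\cdot u_j-\sigma_j$ is negligible near $\{\omega_0\}\times Y_{\omega_0}$.*
3. *The residual $P^*-\Lambda w_j-\pi_j$ is negligible near $\omega_0$.*

*Proof.* If $\omega_0$ is not maximal, take $s$ from (9) with $\gamma=P^*$. Put $w_j=s^2$, $u_j=0$ and $\pi_j=P^*-\int_Bs^2$. Let $\sigma_j$ be the square of an approximant to $\sqrt{s^2-1}$ from Lemma A.1(a). If the slice is empty, take $\sigma_j=0$.

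Now let $\omega_0$ be maximal. We take $\sigma_j=0$ and keep the notation from the proof of Lemma 5.1.

**Convolution.** Convolve the functions (8) with $\rho_j$ in the variable $y$. This has three effects.

- The bounded function $w-\nabla_y\cdot u$ equals $1$ near the slice. Hence $w*\rho_j-1-\nabla_y\cdot(u*\rho_j)$ is negligible near $\{\omega_0\}\times Y_{\omega_0}$.
- The function $w$ is supported in the interior of $B$. Hence $\Lambda(w*\rho_j)-\Lambda w$ is negligible near $\omega_0$.
- Near $X$ we have $u=\nabla_y\phi$, whose components are harmonic in $y$. Since $\rho_j$ is radial, the mean value property shows that $u*\rho_j-Fa$ is negligible near $\{\omega_0\}\times X$.

Inside the convolution integrals, replace $v$ and $\sqrt b$ by their approximants from Lemma A.1(a), taken near $\{\omega_0\}\times\{|f|\le2\eta\}$ and $\{\omega_0\}\times\{\eta\le f\le2\eta\}$ respectively. This changes the convolutions and their first $y$-derivatives negligibly. The results are admissible sequences $w_j$ and $\hat u_j$ in $(\omega,y)$ with the same three properties. Each $w_j$ is an integral of SOS polynomials, so it is SOS.

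**Divisibility.** Let $a_j$ approximate $a$ near $\{\omega_0\}\times X$. Then $r_j=\hat u_j-Fa_j$ is exponentially small on an open neighborhood $O$ of that set. Choose a compact neighborhood $K'$ of $\{\omega_0\}\times Y_{\omega_0}$ such that $F$ has no zero in $K'\setminus O$. With $M_0>\max_{K'}F^2$ and an integer $M$, put
$$u_j=\hat u_j-(1-F^2/M_0)^{Mj}\,r_j .$$
Modulo $F$, this equals $\hat u_j-r_j=Fa_j$, so $F$ divides $u_j$. The correction is exponentially small on $K'\cap O$. On $K'\setminus O$ it is at most $e^{Cj-cMj}$, which is exponentially small for large $M$. Its derivatives are negligible as well, so property 2 holds.

**Objective.** The slice-volume is analytic near $(\theta_0,t_0)$ and has a nondegenerate maximum there. By the analytic Morse lemma, $P^*-\Lambda w=\sum_{i=1}^n\alpha_i^2$ on $\Omega_Z$ near $\omega_0$, with analytic $\alpha_i$. Extend the $\alpha_i$ analytically to the ambient space.

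Since $|t_0|<R$, the set $\Omega_Z$ is locally cut out by the upper triangular entries $h_l$ of $[\theta,Z]^T[\theta,Z]-I$. These have independent differentials. Therefore
$$P^*-\Lambda w=\sum_i\alpha_i^2+\sum_l\beta_lh_l$$
near $\omega_0$, with analytic $\beta_l$. Replacing the $\alpha_i$ and $\beta_l$ by their approximants defines $\pi_j$ and proves property 3. ∎

### B.2 Gluing

By compactness, there are finitely many open sets $U_i\subset\mathbb R^{n^2+1}$ covering $\Omega_Z$, local certificates $(w_{ij},\sigma_{ij},u_{ij},\pi_{ij})$, and a $\delta>0$ with the following property. The residual in property 3 of the $i$th certificate is exponentially small on $U_i$, and the residual in property 2 is exponentially small on
$$\{(\omega,y):\ \omega\in U_i,\ |y|<R+\delta,\ F>-\delta\}.$$
All residuals are bounded by $e^{O(j)}$ on bounded sets.

Choose disjoint Borel sets $U_i'$, with compact closures in $U_i$, whose union contains a neighborhood of $\Omega_Z$. For an integer $M$, define SOS polynomials in $\omega$ by $\chi_{ij}=\mathbf 1_{U_i'}*\rho_{Mj}$.

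Near $\Omega_Z$ we have $0\le\chi_{ij}\le1$, and $\sum_i\chi_{ij}-1$ is negligible. At points of this neighborhood outside $U_i$, we have $\chi_{ij}=O(e^{-cMj})$ with $c$ independent of $M$. Fix $M$ so large that this decay dominates the growth of the residuals. Put
$$(w_j,\sigma_j,u_j,\pi_j)=\sum_i\chi_{ij}\,(w_{ij},\sigma_{ij},u_{ij},\pi_{ij}).$$

Property 1 is preserved. Since the $\chi_{ij}$ do not depend on $y$, the residual $w_j-1-\nabla_y\cdot u_j-\sigma_j$ is negligible near $\Psi_L$. Likewise, $P^*-\Lambda w_j-\pi_j$ is negligible near $\Omega_Z$. Lemma A.1(b) gives $\epsilon_j=Ce^{-cj}$ such that
$$w_j+\epsilon_j-1-\nabla_y\cdot u_j\in\Sigma[\Psi_L]_{\le O(j)},\qquad P^*+\epsilon_j-\Lambda w_j\in\Sigma[\Omega_Z]_{\le O(j)} .$$

The polynomial $w_j+\epsilon_j$ is SOS. The polynomial $-u_j\cdot\nabla_yF$ is a multiple of $F$, so it lies in $\Sigma[\Psi_\partial]_{\le O(j)}$. Thus
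$$\big(P^*+(1+|B|)\epsilon_j,\ \ w_j+\epsilon_j,\ \ u_j\big)$$
is feasible at an order $k=O(j)$. Taking $j$ proportional to $k$ gives $p^*_{s,k}\le P^*+e^{-ck}$ for all large $k$. ∎
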